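# The Size of the Split and Diameter Dominance Class for Random Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we count the Pareto optimal bipartitions of $N$ entities with respect to split and diameter when the dissimilarities are independent draws from one continuous distribution. We show that their number, divided by $N^{1/4}$, converges in distribution to $\kappa W$. Here $\kappa$ is a positive constant, which we do not evaluate, and $W$ is a positive, nonconstant random variable whose moments are given explicitly. The expected number is asymptotic to $\kappa\,\mathrm{E}W\,N^{1/4}$. If the distribution is uniform on an interval, then with probability tending to one, only two of these bipartitions minimize a weighted sum $\alpha d-(1-\alpha)s$ of diameter and split for some $0\le\alpha\le1$.

**Keywords:** Diameter; Split; Bicriteria clustering; Dominance class; Random graph; Limit distribution.

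## 1. Introduction

A partition of a data set is usually judged by the homogeneity and the separation of its clusters. The diameter $d$, the largest dissimilarity within a cluster, measures the first. The split $s$, the smallest dissimilarity between clusters, measures the second. Since a small diameter and a large split are seldom found together, Delattre and Hansen (1980) proposed listing the Pareto efficient partitions. Approximate Pareto sets for several pairs of clustering criteria have since been studied by Arutyunova et al. (2024).

For bipartitions, Wang, Yan and Sriskandarajah (1996) compute the whole efficient set, which they call the *dominance class*, in $O(N^2)$ time. They select a member by minimizing $\alpha d-(1-\alpha)s$, and point out that some members are not selected by any $\alpha$. In their example of 13 psychological tests, the class has five members, and four can be selected.

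To interpret such counts, one should know what chance alone would give. We therefore ask: *how large is the dominance class when the data have no structure, and how much of it does the weighted sum reach?* We use the classical null model in which all rankings of the dissimilarities are equally likely (Ling 1973). The class has at most $N-1$ members, because every split is an edge weight of the minimum spanning tree (Delattre and Hansen 1980). We know of no earlier estimate of its typical size.

We show that the size is of order $N^{1/4}$, and determine its limit distribution up to a scale factor. For uniform dissimilarities, we also show that the weighted sum reaches only the two extreme members, with probability tending to one.

Average numbers of Pareto optima have been studied for linear criteria (e.g., Goyal and Rademacher 2011), but split and diameter are not linear. The results closest to ours concern random systems of equations $x_k+x_l=b_{kl} \pmod 2$. Pittel and Yeum (2010) and Daudé and Ravelomanana (2011) show that a system of critical density is solvable with probability of order $N^{-1/12}$. These results treat one system at a time. Our problem involves a two-parameter family of dependent systems, and most of the dominance class comes from the exceptional critical ones that are solvable.

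Exceptional times and decorrelation in critical random graphs have been studied by Roberts and Şengül (2018) and Lubetzky and Peled (2022). Our construction of the limit follows the random cutouts of Mandelbrot (1972) and the martingale method of Kahane (1985). We also use a covariance argument of Newman (1980).

Section 2 formulates the problem in terms of signed graphs. Section 3 constructs the limit and states the main theorem, which is proved in the Appendix. Section 4 treats the weighted sum for uniform dissimilarities, and Section 5 concludes.

## 2. Problem Formulation

Let $d_{kl}$ be the dissimilarities between $N\ge3$ entities. For a partition $P$ into two nonempty clusters, put

$$g(\alpha,P)=\alpha d(P)-(1-\alpha)s(P),\qquad g^*(\alpha)=\min_P g(\alpha,P).$$

A pair $(d(P),s(P))$ is *efficient* if no bipartition is as good in both criteria and better in one. The dominance class $\mathbf D$ contains one bipartition for each efficient pair.

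We assume that the $d_{kl}$, $k<l$, are independent with a common continuous distribution. As $|\mathbf D|$ depends only on their ranking, we take them uniform on $[0,1]$. Throughout,

$$n=N^{1/3},$$

$N$ is large, $c$ and $C$ are positive constants that may change from line to line, and "whp" means with probability tending to one.

Give each pair $kl$ a *positive edge* with time $(N+4)d_{kl}$ and a *negative edge* with time $(N+4)(1-d_{kl})$. Let $G(a,b)$ consist of the positive edges with time at most $a$ and the negative edges with time at most $b$. We write $a-$ or $b-$ when the inequality is strict.

A cycle is *frustrated* if it has an odd number of negative edges. Its *birth point* is the least $(a,b)$ for which it lies in $G(a,b)$. A graph without frustrated cycles is *balanced*. Equivalently, it has a *consistent* bicoloration, in which positive edges join equal colors and negative edges join different colors (Harary 1953).

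We call $(a,b)$ a *corner* if $G(a-,b-)$ is balanced while $G(a,b-)$ and $G(a-,b)$ are not. The *coordinates* of a bipartition $P$ are $(N+4)s(P)$ and $(N+4)(1-d(P))$.

**Lemma 1.** *The corners are exactly the coordinates of those members of $\mathbf D$ whose diameter is not the largest dissimilarity. Hence $|\mathbf D|$ exceeds the number of corners by at most one.*

*Proof.* A bipartition has coordinates at least $(a,b)$ if and only if it is consistent with $G(a-,b-)$. Strict inequality in a coordinate corresponds to removing the minus sign there. Moreover, a consistent bicoloration uses both colors as soon as there is a negative edge. Now $G(a-,b-)$ has a negative edge if $(a,b)$ is a corner, and also if $(a,b)$ are the coordinates of a bipartition whose diameter is not the largest dissimilarity. In both cases, the definitions of corner and of efficient pair coincide. ∎

At a corner $(a,b)$, the positive edge with time $a$ and the negative edge with time $b$ each close a cycle in $G(a-,b-)$. The former joins two components of $G(a-,0)$. Distinct corners differ in both coordinates, so there are fewer than $N$ corners.

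We need two known results on the binomial random graph $\mathbb G(N,p)$. Let $S$ be the sum of the squares of its component sizes, and let $\chi=\mathrm ES/N$.

**Theorem 1.** (Janson and Warnke 2018, Theorem 2.3 and Lemma 2.5 of the arXiv version)

*(i) If $Np<1$, then $\chi\le1/(1-Np)$. If $Np\le1+\delta$ and $\delta\ge1/n$, then $\chi\le C\delta^2N$.*

*(ii) $\mathrm ES^2\le N^2\chi^2+3N\chi^5$.*

*(iii) If $C/n\le\delta\le1$ and $Np\ge1+\delta$, then some component has at least $c\delta N$ vertices, except with probability at most $\exp(-c\delta^3N)$.*

The *core* of a component is its largest subgraph of minimum degree at least two. Its vertices of degree at least three cut it into *segments*. A core that is a cycle counts as one segment.

**Theorem 2.** (Łuczak, Pittel and Wierman 1994; Aldous 1997; Addario-Berry, Broutin and Goldschmidt 2010, 2012; Addario-Berry et al. 2017) *Let $n(Np-1)$ tend to a finite limit.*

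*(i) For fixed $r$, record the cores of the $r$ largest components by the way their segments are joined and by the segment lengths divided by $n$. These data converge jointly in distribution. The limit has finitely many segments, of positive finite lengths.*

*(ii) For $\varepsilon>0$, the probability that another component has a cycle longer than $\varepsilon n$ tends to zero as $N\to\infty$ and then $r\to\infty$.*

## 3. The Size of the Dominance Class

For $z=(a,b)$, define

$$m_\ell(z)=\sum_{2\le k\le\ell}\frac{(a+b)^k-(a-b)^k}{4k}.$$

For $k\ge3$, the $k$th term is the limiting mean number of frustrated $k$-cycles in $G(z)$. The term $k=2$, equal to $ab/2$, is included for use in the Appendix. If $a+b<1$, then

$$m_\infty(a,b)=\frac14\log\frac{1-a+b}{1-a-b}-\frac b2. \tag{1}$$

Formula (1) suggests the answer. At distance $1/n$ from the line $a+b=1$, the graph should be balanced with probability about $n^{-1/4}$. There are about $n$ cells of side $1/n$ along that line, and a cell reached by a balanced graph should contain about one corner. This gives $n^{3/4}=N^{1/4}$ corners. The cells are dependent, however, because one short cycle excludes many of them at once.

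To describe the dependence, let $\Xi$ be a Poisson process of points $(k,x,y)$, with $k\ge3$ and $0\le x,y\le2$. Its mean on $\{k\}\times[0,a]\times[0,b]$ is the $k$th term of $m_\ell(a,b)$.

In $G(2,2)$, the numbers of cycles of lengths $3,\dots,L$ are asymptotically independent Poisson variables, and these cycles are whp disjoint (Janson, Łuczak and Ruciński 2000, Chapter 3). Given the underlying graph, the edges carry independent signs and times. Therefore the lengths and birth points of the frustrated cycles of length at most $L$ converge in distribution to the points of $\Xi$ with $k\le L$.

Call $y\in(0,1)$ *$L$-free* if no point of $\Xi$ with $k\le L$ lies in $[0,1-y]\times[0,y]$. Put

$$\varphi(y)=(2y)^{-1/4}e^{y/2},\qquad W_L=\int_0^1\varphi(y)\,e^{m_L(1-y,y)}\,\mathbf 1\{y\text{ is }L\text{-free}\}\,dy, \tag{2}$$

and, for $0\le x<y\le1$,

$$h(x,y)=\left(\frac{x+y}{2y(y-x)}\right)^{1/4}e^{(y-x)(2-y)/2}.$$

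**Lemma 2.** *$W_L$ converges almost surely, and with all its moments, to a nonconstant random variable $W$ that is almost surely positive. The distribution of $W$ is determined by the moments*

$$\mathrm EW^r=r!\int_{0=y_0<y_1<\dots<y_r<1}\ \prod_{i=1}^r h(y_{i-1},y_i)\,dy_1\cdots dy_r. \tag{3}$$

*Proof.* Points with different $k$ are independent, so $W_L$ is a martingale. The integrand in (2) has mean $h(0,y)$.

For $y_1<\dots<y_r$, the rectangle $[0,1-y_i]\times[0,y_i]$ meets the union of the preceding ones in $[0,1-y_i]\times[0,y_{i-1}]$. Thus $\mathrm EW_L^r$ is given by (3), with the $i$th factor replaced by

$$h(0,y_i)\exp\{m_L(1-y_i,y_{i-1})-(1-y_i)y_{i-1}/2\}.$$

By (1), this factor increases with $L$ to $h(y_{i-1},y_i)$. Since $h(x,y)\le e(y-x)^{-1/4}$, we have $\mathrm EW_L^r\le C^rr!$. This gives the convergence, formula (3), and the uniqueness of the distribution. The variance is positive because $h(x,y)>h(0,y)$ for $x>0$.

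Let $W(\beta)\le W$ be the limit obtained by integrating only over $(0,\beta]$. The same computation gives $\mathrm EW(\beta)\ge c\beta^{3/4}$ and $\mathrm EW(\beta)^2\le C\beta^{3/2}$. Hence $\Pr(W(\beta)>0)\ge c$, uniformly in $\beta$. These events decrease as $\beta\downarrow0$, so their intersection has positive probability. For every $\beta$, the intersection depends only on the points of $\Xi$ with $0<y\le\beta$. By Kolmogorov's zero-one law, it has probability one. ∎

We can now state our main result.

**Theorem 3.** *Let the dissimilarities be independent with a common continuous distribution. There is an absolute constant $0<\kappa<\infty$ such that*

$$\frac{|\mathbf D|}{N^{1/4}}\to\kappa W\ \text{ in distribution},\qquad \frac{\mathrm E|\mathbf D|}{N^{1/4}}\to\kappa\int_0^1(2y)^{-1/4}e^{y-y^2/2}\,dy .$$

**Remark.** The last integral is $\mathrm EW$. The ratio $|\mathbf D|/\mathrm E|\mathbf D|$ therefore tends in distribution to $W/\mathrm EW$, which does not involve $\kappa$. Since $W$ is positive, $N^{1/4}$ is the typical order of $|\mathbf D|$. Since $W$ is not constant, there is no law of large numbers.

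## 4. An Example: Uniform Dissimilarities

Unlike $|\mathbf D|$, the function $g^*(\alpha)$ depends on the values of the dissimilarities as well as their ranks. We examine it in the uniform case.

**Theorem 4.** *Let the dissimilarities be independent and uniform on an interval. Then whp $g^*$ has exactly two linear pieces, and the only members of $\mathbf D$ that are optimal for some $\alpha$ are those of minimum diameter and of maximum split. The breakpoint $\alpha_N$ satisfies $(1-\alpha_N)\log N\to Y$ in distribution, where*

$$\Pr(Y>y)=\left(\frac{1-y}{1+y}\right)^{1/4}e^{y/2},\qquad0\le y\le1.$$

*Proof.* We may take the interval to be $[0,1]$. In coordinates, minimizing $g(\alpha,P)$ means maximizing $(1-\alpha)a+\alpha b$. Let $(a_0,b_0)$ and $(a_*,b_*)$ be the members of minimum diameter and of maximum split. We show that whp all other members lie strictly below the chord joining these two. At abscissa $a$, the chord has height at least $b_0(a_*-a)/a_*$.

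The number $b_0$ is the least height of a birth point on the axis $x=0$. Let $b_1$ be the height of the leftmost birth point lower than $b_0$, taking the lowest in case of a tie. That point has abscissa $a_0$, and every other member of $\mathbf D$ has height at most $b_1$.

Now apply these definitions to $\Xi$. By (1), the lowest point on the axis has height $Y<1$ with the stated distribution. The points off the axis are independent of $Y$. Their mean number in $(0,x]\times(0,Y)$ is finite for $x<1-Y$ and tends to infinity as $x\uparrow1-Y$. So there is a leftmost point $(X,Y')$ with $Y'<Y$, and $X+Y<1$.

On a triangle $x+y\le1-\gamma$, with $\gamma>0$, the mean number of birth points of cycles longer than $L$ tends to zero as $L\to\infty$, uniformly in $N$. Consequently $(a_0,b_0,b_1)\to(X,Y,Y')$ in distribution. In particular, whp $b_0\le1$ and $b_0-b_1\ge(\log N)^{-1/2}$.

At the other end, $a_*$ is the time at which the positive edges connect all the entities. It is classical that $a_*/\log N\to1$ in probability, and that whp the last merger attaches a single vertex (Bollobás and Thomason 1985). Let $a'$ be the time of the preceding merger. Suppose that a single vertex is left at time $a'$ and that $a'\le N/2$. The conditional probability that it is attached within time $N^{-1/2}$ is $O(N^{-1/2})$. Thus whp $a_*-a'\ge N^{-1/2}$. Every member other than $(a_*,b_*)$ has $a\le a'$.

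For a member with $a_0<a\le2$, the chord has height at least $b_0-O(1/\log N)>b_1$. For a member with $2<a\le a'$, it has height at least $b_0N^{-1/2}/a_*$. By Lemma 7 of the Appendix, whp all members with $a>2$ have height at most $(\log N)^2/N$, which is smaller. This proves the first assertion. The second follows from

$$\frac{1-\alpha_N}{\alpha_N}=\frac{b_0-b_*}{a_*-a_0}. \qquad ∎$$

**Remark.** For any fixed $\alpha<1$, the weighted sum thus whp returns the maximum split bipartition. A third linear piece in $g^*$ is, asymptotically, evidence against this null model. A dominance class with many members is not, by itself, such evidence.

## 5. Conclusion

We have shown that independent, identically distributed, continuous dissimilarities produce a dominance class of order $N^{1/4}$, and have found its limit law up to a scale factor. In the uniform case, the weighted sum whp misses every intermediate member. Anyone who wants a compromise between the two criteria must then use the class itself.

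Our results are asymptotic, and we have obtained neither a rate of convergence nor the value of $\kappa$. Other open questions are the number of pieces of $g^*$ for nonuniform distributions, and the size of $\mathbf D$ for random points in a Euclidean space of fixed dimension, where the dissimilarities are dependent.

## Appendix

This appendix contains the proof of Theorem 3.

### A.1 A Poisson model

Let each pair receive positive edges and negative edges at the times of two independent Poisson processes of rate $1/N$ on $[0,2]$. Two parallel edges count as a cycle. Let $Q$ be the event that no pair receives more than one edge. Then

$$\Pr(Q)=\big(e^{-4/N}(1+4/N)\big)^{\binom N2}\to e^{-4}.$$

Given $Q$, a pair has an edge of a given sign with time in $da$ with probability $da/(N+4)$. This is the law of $G(2,2)$ in Section 2. We work in the Poisson model unless stated otherwise.

Write $|z|=a+b$ for $z=(a,b)$, and $z\wedge z'$ for the coordinatewise minimum. The simple graph underlying $G(z)$ is $\mathbb G(N,1-e^{-|z|/N})$, and we write $\chi(|z|)$ for its value of $\chi$.

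We use two standard tools (Last and Penrose 2017). By *Harris's inequality*, increasing functions of the edge set are nonnegatively correlated. By *Mecke's formula*, the mean of a sum over tuples of distinct edges is found by adding such a tuple to the process and integrating against the intensity.

The mean number of frustrated $k$-cycles in $G(z)$ is the $k$th term of $m_\ell(z)$ times $N(N-1)\cdots(N-k+1)/N^k$. Hence, if $T\ge\max(1,|z|)$, the mean number $\mu_\ell(z)$ of those of length at most $\ell$ satisfies

$$0\le m_\ell(z)-\mu_\ell(z)\le T^\ell\ell^2/N. \tag{4}$$

**Lemma 3.** *Let $T\ge\max(1,|z|,|z'|)$. Consider the pairs of distinct cycles that share an edge, the first in $G(z)$ with length at most $\ell'$ and the second in $G(z')$ with length at most $\ell$.*

*(i) Their mean number is at most $T^{\ell+\ell'}(e^{\ell^2\ell'/N}-1)$.*

*(ii) It is $O(1/n)$ if $T=1+O(1/n)$, $\ell=\ell'=Kn$ and $|z\wedge z'|\le(1-\gamma)|z|$, with $K,\gamma>0$ fixed.*

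*Proof.* Fix the first cycle, of length $k$. The second alternates between $r\ge1$ runs of shared edges and $r$ runs of new edges. The $2r$ run lengths can be chosen in at most $\ell^{2r}/(2r)!$ ways. Each shared run can then be placed in at most $2k$ ways. A new run of $j$ edges with prescribed ends contributes a factor at most $N^{j-1}(T/N)^j$.

The mean number of $k$-cycles is at most $T^k/(2k)$. So the total is at most

$$T^{\ell+\ell'}\sum_{k\le\ell'}\frac1{2k}\sum_{r\ge1}\frac{(2k\ell^2/N)^r}{(2r)!}.$$

Part (i) follows from $\sum_{k\le\ell'}k^{r-1}\le(\ell')^r$ and $(2r)!\ge2^rr!$.

In (ii), a run of $j$ edges of the first cycle lies in $G(z')$ with probability at most $(1-\gamma)^j$. Summing over the length of the first shared run therefore replaces $\ell^{2r}/(2r)!$ by $\gamma^{-1}\ell^{2r-1}/(2r-1)!$. This gains a factor of order $1/n$. ∎

Let $\mathcal F$ and $\mathcal G$ be classes of possible cycles, regarded as sets of signed and timed edges. Let $X_{\mathcal F}$ be the number of cycles of $\mathcal F$ that are present, and let $A=\{X_{\mathcal F}=0\}$. Let $\Delta(\mathcal F,\mathcal G)$ be the mean number of pairs of distinct present cycles, one from each class, that share an edge.

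**Lemma 4.** *(i) If $\mathcal F$ consists of frustrated cycles and is defined by finitely many bounds on lengths and times, then*

$$\exp(-\mathrm EX_{\mathcal F})\le\Pr(A)\le\exp\{-\mathrm EX_{\mathcal F}+\Delta(\mathcal F,\mathcal F)\}.$$

*(ii) If $\mathcal F\cap\mathcal G=\emptyset$ and $f\in[0,1]$ is a function of the set of present cycles of $\mathcal G$, then $|\mathrm E(f\mid A)-\mathrm Ef|\le\Delta(\mathcal F,\mathcal G)$.*

*(iii) If $f,f'\in[0,1]$ are functions of the sets of present cycles of $\mathcal F$ and of $\mathcal G$, respectively, then $|\mathrm{Cov}(f,f')|\le\Delta(\mathcal F,\mathcal G)+\mathrm EX_{\mathcal F\cap\mathcal G}$.*

*Proof.* For (i), cut time into short intervals, apply the inequalities of Harris and Janson (Janson, Łuczak and Ruciński 2000, Section 2.2), and pass to the limit.

In (ii), a new edge can change $f$ only by raising $X_{\mathcal G}$. So $X_{\mathcal G}+f$ and $X_{\mathcal G}-f$ are both increasing. As $A$ is decreasing, Harris's inequality gives

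$$|\mathrm E(f\mid A)-\mathrm Ef|\le \mathrm EX_{\mathcal G}-\mathrm E(X_{\mathcal G}\mid A).$$

Add a fixed cycle $\Gamma\in\mathcal G$ to the process, and let $\nu(\Gamma)$ be the mean number of cycles of $\mathcal F$ that then use an edge of $\Gamma$. By the inequalities of Harris and Markov, $A$ holds after the addition with probability at least $\Pr(A)(1-\nu(\Gamma))$. Mecke's formula now gives $\mathrm E(X_{\mathcal G}\mid A)\ge\mathrm EX_{\mathcal G}-\Delta(\mathcal F,\mathcal G)$.

In (iii), the four covariances of $X_{\mathcal F}\pm f$ with $X_{\mathcal G}\pm f'$ are nonnegative. Adding them in pairs gives $|\mathrm{Cov}(f,f')|\le\mathrm{Cov}(X_{\mathcal F},X_{\mathcal G})$, as in Newman (1980). By Mecke's formula, the last covariance equals the stated bound. ∎

### A.2 Where the corners lie

Let $B(a,b)$ be the probability that $G(a,b)$ is balanced. Put $t=a+b$, $\lambda=n(t-1)$ and $\lambda_+=\max(\lambda,0)$.

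**Lemma 5.** *For $0\le a\le1$ and $0<b\le2$, with $\delta=\max(|t-1|,1/n)$,*

$$B(a,b)\le C(\delta/b)^{1/4}\exp(-c\lambda_+^{1/4}).$$

*Proof.* Let $\theta=(a-b)/t$ and $T=\max(1,t)$. The terms $t^k(1-\theta^k)/(4k)$ of $m_\ell$ are nonnegative. By (4) and Lemmas 3 and 4,

$$B(a,b)\le\exp\{-m_\ell(a,b)+T^\ell\ell^2/N+T^{2\ell}(e^{\ell^3/N}-1)\}. \tag{5}$$

First take $\ell=1/\delta\le n$. The last two terms in the exponent are bounded. For $k\le1/\delta$ we have $t^k\ge1-k\delta$. Every partial sum of $\sum_{k\ge1}\theta^k/k$ is at most $\log(2/b)$, because it is nonpositive if $\theta\le0$ and at most $\log(t/2b)$ otherwise. Hence

$$m_{1/\delta}(a,b)\ge\tfrac14\log(b/\delta)-C.$$

This proves the lemma when $\lambda$ is below any given constant.

For large $\lambda$ we have $\delta=t-1\le b$, and we take $\ell=(\log\lambda)/\delta$. Then $T^\ell\le\lambda$ and $\ell^3/N=(\log\lambda)^3/\lambda^3$, so the last two terms in (5) are again bounded. Every odd $k\in(\ell/2,\ell]$ exceeds $1/\delta$, and satisfies $\theta^k\le e^{-2/3}$ and $t^k\ge\lambda^{1/4}$. These values of $k$ add at least $c\lambda^{1/4}$ to $m_{1/\delta}$. ∎

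Let $R$ be the number of corners in $(0,1]\times(0,2]$.

**Lemma 6.** *On $(0,1]\times(0,2]$, the mean number of corners has a density*

$$\rho(a,b)\le Cn^{7/4}b^{-1/4}(1+|\lambda|)^{-7/4}.$$

*Moreover, $cn^{3/4}\le\mathrm ER\le Cn^{3/4}$.*

*Proof.* Each of the two edges that define a corner has both ends in one component of $G(a-,b-)$. By Mecke's formula and Harris's inequality, on all of $(0,2]^2$,

$$\rho(a,b)\le N^{-2}\,\mathrm E\big(S^2\,\mathbf 1\{G(a,b)\text{ is balanced}\}\big)\le B(a,b)\,N^{-2}\,\mathrm ES^2. \tag{6}$$

By Theorem 1, $N^{-2}\mathrm ES^2$ is at most $Cn^2(1+|\lambda|)^{-2}$ for $\lambda\le0$, and at most $Cn^2(1+\lambda)^{10}$ for $\lambda\ge0$. Lemma 5 now gives the bound on $\rho$. Integration, with $da=d\lambda/n$, gives the upper bound on $\mathrm ER$.

For the lower bound, let $y\in[1/4,3/4]$, $a_1=1-y-1/n$ and $a_2=1-y+\Lambda/n$. By (1) and Lemma 4(i), $B(a_1,y)\ge(2n)^{-1/4}$. By Lemma 5, $B(a_2,y)$ is at most half of this if the constant $\Lambda$ is large.

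Suppose that $G(a_1,y)$ is balanced, while $G(a_2,y)$ and $G(0,2)$ are not. Let $a$ be the first time at which $G(a,y)$ is unbalanced, and $b$ the first time at which $G(a-,b)$ is unbalanced. Then $(a,b)$ is a corner with $a_1<a\le a_2$. Since $B(0,2)\le C\exp(-cn^{1/4})$, this happens with probability at least $cn^{-1/4}$. We can choose $cn$ disjoint intervals $(a_1,a_2]$. ∎

**Lemma 7.** *In the model of Section 2, the mean number of corners outside $(0,1]\times(0,2]$ is $O((\log N)^{60})$. Also, whp $G(2,(\log N)^2/N)$ is unbalanced.*

*Proof.* For events and counts in $G(2,2)$, passing from the Poisson model to that of Section 2 costs at most a factor $1/\Pr(Q)$. Call an event negligible if its probability is $O(N^{-2})$. Such events can be ignored, as there are fewer than $N$ corners.

Put $\delta_0=(\log N)^5/n$. By Lemma 5, the events that $G(0,2)$ or $G(1,\delta_0)$ is balanced are negligible. This disposes of the corners with $b>2$, and of those with $a>1$ and $b>\delta_0$. By (6), the square $(1,1+\delta_0]\times(0,\delta_0]$ contributes $O((\log N)^{60})$.

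For $\delta_0\le\delta\le1$, put $\beta=(\log N)^2/(\delta^2N)\le\delta$. Outside a negligible event, $G(1+\delta,0)$ has a component with $c\delta N$ vertices, by Theorem 1(iii), and a negative edge falls inside it by time $\beta$. Then $G(1+\delta,\beta)$ is unbalanced, and every corner with $a>1+\delta$ has $b\le\beta$.

The positive edge of such a corner joins vertices that are connected in $G(a-,\beta)$ but not in $G(a-,0)$. The mean number of these edges with $1+\delta<a\le\min(1+2\delta,2)$ is at most

$$\int_{1+\delta}^{1+2\delta}\big(\chi(a+\beta)-\chi(a)\big)\,da\le\beta\chi(1+3\delta)=O((\log N)^2).$$

Summing over $\delta=2^i\delta_0$ covers the range $1+\delta_0<a\le2$.

Finally, the case $\delta=1$ gives the second assertion. It also shows that the corners with $a>2$ use distinct negative edges with time at most $(\log N)^2/N$. The mean number of such edges is $O((\log N)^2)$. ∎

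### A.3 Separating short and long cycles

Fix $0<\eta<1/4$ and $\Lambda\ge1$. Constants may now depend on $\eta$ and $\Lambda$, except for $C_0$, which is absolute. Constants written $C_K$ may also depend on $K$.

For each integer $j$ with $y_j=j/n\in[\eta,1-\eta]$, define *cell $j$* by

$$y_j-1/n<b\le y_j,\qquad|a+b-1|\le\Lambda/n.$$

The cell lies between the points

$$z_j^-=\Big(1-y_j-\frac{\Lambda+1}n,\ y_j-\frac1n\Big)\quad\text{and}\quad z_j=\Big(1-y_j+\frac{\Lambda+1}n,\ y_j\Big).$$

Note that $|z_j|$ does not depend on $j$. Let $R_j$ be the number of corners in cell $j$. Integrating the bound of Lemma 6 outside the cells gives

$$\limsup_N\,n^{-3/4}\,\mathrm E\Big|R-\sum_jR_j\Big|\le C_0(\eta^{3/4}+\Lambda^{-3/4}). \tag{7}$$

Take $0<\varepsilon<1<K$ outside the countable set of atoms of the limiting cycle lengths in Theorem 2, applied to $G(z_j)$. Call a cycle *short* if its length is at most $\varepsilon n$, and *medium* if its length is in $(\varepsilon n,Kn]$. Define:

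- $A_j$, the event that $G(z_j)$ has no short frustrated cycle;
- $f_j$, the minimum of $K$ and the number of corners that cell $j$ would contain if only the medium frustrated cycles counted as frustrated.

In $m_{\varepsilon n}(z_j)$, the sum of the terms $|z_j|^k/(4k)$ is independent of $j$. It equals $\frac14\log(\varepsilon n)$ plus a convergent quantity whose limit is bounded uniformly in $\varepsilon\le1$. The sum that is subtracted equals $\frac14(-\log2y_j-1+2y_j)+o(1)$. Therefore, uniformly in $j$,

$$\varphi(y_j)\,e^{m_{\varepsilon n}(z_j)}=(\sigma+o(1))\,n^{1/4},\qquad c\varepsilon^{1/4}\le\sigma\le C\varepsilon^{1/4}, \tag{8}$$

where $\sigma$ does not depend on $j$. Each term of $m_{\varepsilon n}$ changes by $O(1/n)$ between $z_j^-$ and $z_j$, so

$$m_{\varepsilon n}(z_j)-m_{\varepsilon n}(z_j^-)\le C\varepsilon. \tag{9}$$

Both estimates also hold for $\varepsilon=1$.

**Lemma 8.** *$\limsup_N\max_j n^{1/4}\,\mathrm E|R_j-f_j\mathbf 1_{A_j}|\le\omega(K)+C_K\varepsilon^{3/4}$, where $\omega(K)$ does not depend on $\varepsilon$ and tends to zero as $K\to\infty$.*

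*Proof.* Let $U$ be the number of negative edges with time in $(y_j-1/n,y_j]$ that lie on a cycle of $G(z_j)$. Each pair receives negative edges in this time range with intensity $1/(nN)$. If two added edges both lie on cycles, then either each lies within a component, or both join the same two components. By Mecke's formula and Theorem 1,

$$\mathrm EU^2\le(nN)^{-1}\mathrm ES+C(nN)^{-2}\mathrm ES^2\le C.$$

Let $H$ be the event that $U>K$ or that $G(z_j)$ has a cycle longer than $Kn$. By Theorem 2 and the Cauchy–Schwarz inequality, $\limsup_N\max_j\mathrm E(U\mathbf 1_H)\to0$ as $K\to\infty$.

Let $A^-$ and $A^*$ be the events that $G(z_j^-)$ has no frustrated cycle of length at most $\varepsilon n$ and at most $n$, respectively. Both $R_j$ and $f_j\mathbf 1_{A_j}$ are at most $U\mathbf 1_{A^*}$. Outside $H$, they are at most $K$, they agree on $A_j$, and they vanish outside $A^-$. As $U\mathbf 1_H$ is increasing, Harris's inequality gives

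$$\mathrm E|R_j-f_j\mathbf 1_{A_j}|\le\mathrm E(U\mathbf 1_H)\Pr(A^*)+K\big(\Pr(A^-)-\Pr(A_j)\big).$$

By (4), (8), (9) and Lemmas 3 and 4(i), we have $\Pr(A^*)\le Cn^{-1/4}$ and

$$\Pr(A^-)-\Pr(A_j)\le e^{-m_{\varepsilon n}(z_j)}(e^{C\varepsilon}-1)\le C\varepsilon^{3/4}n^{-1/4}. \qquad ∎$$

**Lemma 9.** *There is a number $\bar f\in[0,K]$ such that $\mathrm Ef_j\to\bar f$ uniformly in $j$.*

*Proof.* The law of $G(z_j)$ without signs and times is the same for all $j$. By Theorem 2(ii), up to an arbitrarily small probability, all medium cycles lie in the cores of a fixed number of largest components. These cores have $O(n)$ edges in probability, so whp none of their edges is multiple. Given the unsigned graph, the signs and times of the edges are independent and uniform.

Use the coordinates $(u,v)=n(z_j-(a,b))$. Every cell becomes the region $0\le v<1$, $1\le u+v\le2\Lambda+1$. For each segment, record the parity of its number of negative edges, and the coordinates $u$ and $v$ of its latest positive and latest negative times.

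For a segment with $(x+o(1))n$ edges,

$$\Pr(u>u_0,\ v>v_0)=\Big(1-\frac{u_0+v_0}{n|z_j|}\Big)^{(x+o(1))n}\to e^{-x(u_0+v_0)}.$$

If this event is weighted by $+1$ or $-1$ according to the parity, the base of the power becomes $1-2y_j+O(1/n)$, and the limit is zero. So the three recorded quantities converge, uniformly in $j$, to an independent fair bit and two independent exponential variables of rate $x$. Different segments are independent.

The birth point of a cycle is given by the minima of $u$ and $v$ over its segments. Thus $f_j$ is a bounded function of the cores and the recorded quantities, and it is the same function for all $j$. It is locally constant except where there is a tie, where a point formed from one recorded $u$ and one recorded $v$ lies on the boundary of the cell, or where a rescaled cycle length equals $\varepsilon$ or $K$. These exceptions have probability zero in the limit, and Theorem 2(i) completes the proof. ∎

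Let $L$ be a fixed integer. For $\ell\in\{L,\varepsilon n\}$, put

$$I_j(\ell)=\varphi(y_j)\,e^{m_\ell(z_j)}\,\mathbf 1\{G(z_j)\text{ has no frustrated cycle of length at most }\ell\},$$

and let $I(\ell)=n^{-1}\sum_jI_j(\ell)$.

**Lemma 10.** *With $\kappa'=\bar f/\sigma$,*

$$\limsup_{L}\limsup_N\ \mathrm E\Big|n^{-3/4}\sum_jf_j\mathbf 1_{A_j}-\kappa'I(L)\Big|\le C_K\varepsilon^{3/4}.$$

*Proof.* Apply Lemma 4(i) to the union of the two classes of cycles excluded in $I_i(\ell)$ and $I_j(\ell')$. Their intersection consists of the frustrated cycles of $G(z_i\wedge z_j)$ of length at most $\min(\ell,\ell')$. By (4) and Lemma 3(i), for large $N$,

$$\mathrm E\,I_i(\ell)I_j(\ell')=\varphi(y_i)\varphi(y_j)\exp\{m_{\min(\ell,\ell')}(z_i\wedge z_j)+O(\varepsilon^3)\}. \tag{10}$$

Since $|z_i\wedge z_j|=1+(\Lambda+1)/n-|y_i-y_j|$, and the $k$th term of $m_\ell(z)$ is at most $|z|^k/(2k)$, expression (10) is at most

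$$C\,(|y_i-y_j|+1/n)^{-1/2}. \tag{11}$$

Define

$$J_\ell=2\iint_{\eta<x<y<1-\eta}\varphi(x)\varphi(y)\,e^{m_\ell(1-y,x)}\,dx\,dy.$$

Then $J_L\uparrow J_\infty<\infty$. Expand the square below and apply (10), using (11) for dominated convergence. We obtain

$$\limsup_N\mathrm E\big(I(\varepsilon n)-I(L)\big)^2\le J_\infty-J_L+C\varepsilon^3. \tag{12}$$

Next, the product $I_i(\varepsilon n)I_j(\varepsilon n)$ is a constant multiple of the indicator of $A_i\cap A_j$. Apply Lemma 4(ii) to the short and the medium frustrated cycles that lie in $G(z_i)$ or in $G(z_j)$. By Lemma 3(i), conditioning on $A_i\cap A_j$ changes the mean of $(f_i-\bar f)(f_j-\bar f)$ by at most $C_K\varepsilon^2$.

The unconditional mean tends to zero, uniformly over $|y_i-y_j|\ge\gamma$, for each fixed $\gamma>0$. This follows from Lemmas 9, 4(iii) and 3(ii), because the mean number of medium cycles common to $G(z_i)$ and $G(z_j)$ is at most $\sum_{k>\varepsilon n}(1-\gamma/2)^k$.

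By (11), the pairs with $|y_i-y_j|<\gamma$ contribute at most $C_K\gamma^{1/2}$ to the second moment below. Letting $\gamma\to0$ gives

$$\limsup_N\mathrm E\Big(n^{-1}\sum_j(f_j-\bar f)I_j(\varepsilon n)\Big)^2\le C_K\varepsilon^2. \tag{13}$$

Finally, (8) shows that

$$n^{-3/4}\sum_jf_j\mathbf 1_{A_j}=(\sigma^{-1}+o(1))\,n^{-1}\sum_jf_jI_j(\varepsilon n).$$

The lemma follows from (12), (13), the Cauchy–Schwarz inequality and $\sigma^{-1}\le C\varepsilon^{-1/4}$. ∎

### A.4 Proof of Theorem 3

Let $Z_L$ be the integral in (2), with "$y$ is $L$-free" replaced by "$G(1-y,y)$ has no frustrated cycle of length at most $L$". For fixed $L$, the variables $Z_L$ are bounded uniformly in $N$, and the mean of the integrand tends to $\varphi(y)$.

For $y\in(y_j-1/n,y_j]$, the graphs $G(1-y,y)$ and $G(z_j)$ have the same cycles of length at most $L$, except with probability $O(1/n)$. Hence

$$\mathrm EZ_L\to\int_0^1\varphi,\qquad \mathrm EI(L)\to\int_\eta^{1-\eta}\varphi,\qquad\limsup_N\mathrm E|Z_L-I(L)|\le C_0\eta^{3/4}. \tag{14}$$

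Given $0<\zeta<1$, choose first $\eta$ and $\Lambda$, then $K$, and then $\varepsilon$. By (7) and Lemmas 8 and 10, this can be done, with $\eta$ as small as we please, so that

$$\limsup_L\limsup_N\mathrm E|n^{-3/4}R-\kappa'I(L)|\le\zeta.$$

Comparing means and using Lemma 6 shows that $\kappa'$ is bounded by an absolute constant. By (14), a small enough $\eta$ therefore gives

$$\limsup_L\limsup_N\mathrm E|n^{-3/4}R-\kappa'Z_L|\le2\zeta.$$

All limit points of $n^{-3/4}\mathrm ER$ thus lie within $2\zeta$ of $\kappa'\int_0^1\varphi$. As $\zeta$ is arbitrary, this sequence converges. Write its limit as $\kappa\int_0^1\varphi$. Lemma 6 gives $0<\kappa<\infty$. Also $|\kappa-\kappa'|\le C_0\zeta$, and so

$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathrm E|N^{-1/4}R-\kappa Z_L|=0. \tag{15}$$

Now condition on $Q$, which returns us to the model of Section 2. Since $\Pr(Q)\to e^{-4}$, relation (15) remains true. By Lemmas 1 and 7, we may replace $R$ by $|\mathbf D|$ in it.

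For fixed $L$, the variable $Z_L$ is a bounded continuous function of the finite set of birth points of the frustrated cycles of length at most $L$. By the Poisson convergence in Section 3, it tends to $W_L$ in distribution, and its mean tends to $\mathrm EW_L$. Letting $L\to\infty$ and applying Lemma 2 proves both assertions. ∎
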